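\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{\indent Theorem}
\newtheorem{lemma}{\indent Lemma}
\newtheorem{definition}{\indent Definition}
\newtheorem{remark}{\indent Remark}
\newtheorem{criterion}{\indent Criterion}
\newtheorem{property}{\indent Property}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathbb{K}}

\begin{document}
\title{Single-Probe Identifiability of Generic Exchange Models with Transverse Field on All Connected Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A spin-1/2 exchange chain with transverse field, probed at one end, is known to be identifiable when the probe is measured along $Y$ and unidentifiable when it is measured along $X$. We solve the same problem for every connected graph and every position of the probe. The probe starts in an eigenstate of $X$, the other qubits are maximally mixed, no control is applied, and the data are exact. For generic fields and couplings, the $Y$ output determines the number of qubits, the graph and all the parameters, up to relabeling and unavoidable sign changes. The $X$ output does so as well, with exactly one exception: the chain probed at an end. Uniqueness holds among all generic exchange networks, and also among all exchange networks, generic or not, that have no more parameters than the true one. For graphs other than chains, the proof uses the monodromy of the energy levels to extract the one- and two-excitation sectors from the output, and then solves similarity equations on these two sectors. Chains are treated by two sum rules.
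\end{abstract}

\begin{IEEEkeywords}
Hamiltonian identifiability; spin network; single-qubit probe; topology identification; similarity transformation approach.
\end{IEEEkeywords}

\section{INTRODUCTION}
\IEEEPARstart{I}{n} many spin systems only one qubit can be prepared and read out. The Hamiltonian of the other qubits must then be inferred from the motion of this probe. It is therefore important to know for which systems the probe signal determines the Hamiltonian.

The established answers concern chains. Burgarth, Maruyama and Nori \cite{bmn} recovered the couplings of a polarized chain from an end spin, and Di Franco, Paternostro and Kim \cite{franco} removed the need to initialize an exchange chain. Using the linear system model of \cite{zhang}, Sone and Cappellaro \cite{sone} studied a single probe attached to maximally mixed qubits. Wang \emph{et al.} \cite{wang} analyzed their models for arbitrary length by the Similarity Transformation Approach (STA). They proved that the end-probed exchange chain with transverse field is identifiable from the $Y$ output \cite[Theorem 3]{wang} and unidentifiable from the $X$ output \cite[Theorem 2]{wang}. These proofs use a realization whose dimension is linear in the number of qubits, which is available because the chain is a free-fermion system.

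Results for other systems generally use more access. The infection criterion of Burgarth and Maruyama \cite{gateway} covers polarized networks of known topology, but one vertex meets it only if it is an end of a chain. Kato and Yamamoto \cite{katoyam} estimated the topology from continuous measurement, and Burgarth and Yuasa \cite{yuasa} treated controllable systems. Chen, Cotler and Huang \cite{cch} learned generic translation- and rotation-invariant nearest-neighbor Hamiltonians by probing Gibbs states of tunable temperature. Liu \emph{et al.} \cite{liu} learned inhomogeneous two-body Hamiltonians through one measured qubit, using fast control of the unmeasured qubits. For free evolution with maximally mixed qubits, Matsuura \emph{et al.} reconstructed the spectral measure of the probe \cite{qkl} and fitted couplings to the probe signal, with a Jacobian condition for local identifiability \cite{qni}.

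In this paper we keep the experiment of \cite{sone,wang} and allow an arbitrary, unknown interaction graph. The model is then in general not free-fermionic, and the output contains exponentially many frequencies. To our knowledge, global identifiability in this setting has not been established before. Our contributions are as follows.
\begin{itemize}
\item For generic fields and couplings, the exchange model with transverse field is identifiable from the $Y$ output on every connected graph, wherever the probe is placed. Identifiability is understood up to the symmetries in Definition \ref{defeq}.
\item Under the same conditions it is identifiable from the $X$ output if and only if it is not an end-probed chain. Thus the negative result in \cite{wang} is the only one in this family.
\item In the identifiable cases the graph and the number of qubits are determined too, among all networks that are generic or have no more parameters than the true one.
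\end{itemize}

Two of our ingredients have precedents. Wie\'sniak and Markiewicz \cite{traps} used two excitations to detect structure in chain-like arrays that one excitation cannot see. Li \cite{li} studied the eigenvalue monodromy of one-particle graph operators by induction on the vertices. We need the monodromy of the many-body spectrum.

Sec. \ref{secpre} formulates the problem and states the main theorem. Sec. \ref{secmethod} develops the identifiability test. Sec. \ref{secgraph} treats graphs other than chains, and Sec. \ref{secchain} treats chains. Sec. \ref{secmain} completes the proof, and Sec. \ref{secend} concludes.

Notation: $e_i$ is a standard basis vector, $1_S$ is the indicator vector of a vertex set $S$, and $S^c$ is the complement of $S$. The transposition of two objects is written $(a,b)$. Quantities belonging to a second network carry a prime.

\section{PRELIMINARIES AND PROBLEM FORMULATION}\label{secpre}
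\subsection{Exchange networks and probe outputs}
A \emph{network} $\cN=(G,p,\theta)$ consists of a connected simple graph $G$ on a set $V$ of $N\geq2$ qubits, a probe $p\in V$, and a real vector $\theta=(h,J)$ with one parameter for each vertex and each edge. Its Hamiltonian is
\begin{equation}
H=\sum_{i\in V}\frac{h_i}{2}Z_i+\sum_{\text{edges }ij}\frac{J_{ij}}{2}(X_iX_j+Y_iY_j).
\end{equation}
It is a \emph{chain} if $G$ is a path, and an \emph{end-probed chain} if, in addition, $p$ is an end of the path.

Put $\sigma_i^\pm=(X_i\pm\ii Y_i)/2$ and $n_i=\sigma_i^+\sigma_i^-$. Let $|S\rangle$ be the basis state whose set of excited qubits is $S$. The states with $|S|=m$ span \emph{sector} $m$, which $H$ preserves. The vacuum energy is $E_\emptyset=-\frac12\sum_ih_i$. We write $A$ and $A_2$ for the real symmetric matrices of $H-E_\emptyset$ on sectors $1$ and $2$. Thus $A_{ii}=h_i$ and $A_{ij}=J_{ij}$.

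The initial state is $2^{-N}(I+X_p)$. The outputs $y_X(t)$ and $y_Y(t)$ are the expectations of $X_p$ and $Y_p$ at time $t$. They satisfy
\begin{equation}\label{out}
\begin{aligned}
y_X(t)+\ii y_Y(t)&=2^{1-N}\Tr(e^{\ii Ht}\sigma_p^+e^{-\ii Ht}\sigma_p^-)\\
&=\sum_{\omega\in\Omega}W(\omega)e^{\ii\omega t},
\end{aligned}
\end{equation}
where $\Omega\subset\R$ is finite, $W(\omega)>0$ and $\sum_\omega W(\omega)=1$.

We use two classical facts.

\begin{property}[Jordan--Wigner transformation \cite{lsm}]\label{jw}
Number the vertices of a chain in order. The operators $c_j=\sigma_j^-\prod_{l<j}(1-2n_l)$ are fermionic, and $H-E_\emptyset=\sum_{i,j}A_{ij}c_i^\dagger c_j$. On a cycle, the eigenvalues of $H-E_\emptyset$ in sector $m$ are the sums over $m$-element subsets of the eigenvalues of a one-particle matrix. This matrix is $A$ for odd $m$, and $A$ with the sign of one coupling reversed for even $m$.
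\end{property}

\begin{property}[Jacobi matrices \cite{gs}]\label{jacobi}
Taking the spectral measure at $e_1$ is a bijection from real symmetric tridiagonal $N\times N$ matrices with positive off-diagonal entries to probability measures on $\R$ supported on exactly $N$ points.
\end{property}

\subsection{Problem formulation and main result}
Conjugating $H$ by any $Z_i$ leaves (\ref{out}) unchanged. Replacing $H$ by $-H$ reverses all frequencies. So does conjugation by $\prod_iX_i$, which sends $(h,J)$ to $(-h,J)$. This leads to the following definition.

\begin{definition}\label{defeq}
Two networks are \emph{equivalent} if there are a graph isomorphism $\pi:G\to G'$ with $\pi(p)=p'$ and signs $\alpha,\beta,s_i\in\{\pm1\}$ such that
$$h'_{\pi(i)}=\beta h_i,\qquad J'_{\pi(i)\pi(j)}=\alpha s_is_jJ_{ij}.$$
They are \emph{strictly equivalent} if this holds with $\beta=1$.
\end{definition}

Equivalent networks satisfy $y'_X=y_X$ and $y'_Y=\beta y_Y$. Corresponding parameters have equal magnitudes.

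\begin{definition}
A network is \emph{generic} if the entries of $\theta$ are algebraically independent over $\Q$.
\end{definition}

On each graph, the non-generic $\theta$ form a set of Lebesgue measure zero.

\begin{theorem}\label{main}
Let $\cN$ be a generic network. Let $\cN'$ be a network of any size and topology that is generic or has at most as many parameters as $\cN$.
\begin{enumerate}
\item[(a)] Suppose that $\cN$ is not an end-probed chain. Then $y_X=y_X'$ if and only if $\cN$ and $\cN'$ are equivalent.
\item[(b)] $y_Y=y_Y'$ if and only if $\cN$ and $\cN'$ are strictly equivalent.
\item[(c)] If $\cN$ is an end-probed chain, then there are $2^{N-1}$ pairwise inequivalent end-probed chains of $N$ qubits with output $y_X$.
\end{enumerate}
\end{theorem}

Taking $G'=G$ and $\theta'$ arbitrary gives structural global identifiability as in \cite{wang}, up to automorphisms of $G$ that fix the probe. Part (c) is \cite[Theorem 2]{wang} with a count, and is included to complete the classification.

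\subsection{Energy levels and their monodromy}\label{secmono}
Fix $G$, and let $\cU$ be the set of complex $\theta$ for which $H$ has simple spectrum within each sector. It is the complement of a hypersurface defined over $\Q$, so it is path connected and contains all generic points. Take a base point with $J=0$ at which the subset sums of $h$ are distinct. Near it, the eigenvalues are holomorphic germs $E_S$, $S\subseteq V$, labeled by
$$E_S\big|_{J=0}=E_\emptyset+\sum_{i\in S}h_i.$$
We call the restriction of a germ to $J=0$ its \emph{decoupled value}. Continuation along loops in $\cU$ permutes the labels $S$ and preserves $|S|$. These permutations form the \emph{monodromy group} $\cG=\cG(G)$. It acts by automorphisms on the field $\K$ generated over $\Q$ by the parameters and the $E_S$.

Given a generic $\theta$, continue the germs to $\theta$ along a fixed path and evaluate them. A nonzero rational polynomial expression in the parameters and the $E_S$ satisfies an algebraic equation over $\Q[h,J]$ with nonzero constant term. That term does not vanish at $\theta$, so neither does the expression. Hence evaluation embeds $\K$ in $\R$. For a generic network we identify the germs with their values. In particular, we may apply elements of $\cG$ to any identity in $\K$, and take decoupled values when its terms are holomorphic at the base point.

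Let $\psi_S$ be a real unit eigenvector for $E_S$. Its projector is $P_S=\prod_R(H-E_R)/(E_S-E_R)$ on sector $|S|$, where $R$ runs over the other sets of size $|S|$. Thus $P_S$ has entries in $\K$, and $g\in\cG$ sends it to $P_{gS}$. For $a\in V$ and $|Q|=2$ we abbreviate
$$\eps_a=E_{\{a\}}-E_\emptyset,\quad\phi_a=\psi_{\{a\}},\quad\zeta_Q=E_Q-E_\emptyset.$$

A \emph{transition} is a pair $(S,T)$ with $|T|=|S|+1$. Its frequency and weight are
$$\omega_{ST}=E_T-E_S,\qquad w_{ST}=\Tr(P_T\sigma_p^+P_S\sigma_p^-).$$
Then $W(\omega)$ is $2^{1-N}$ times the total weight of the transitions with frequency $\omega$. A transition is \emph{direct, with direction $i$}, if $T=S\cup\{i\}$. This holds exactly when the decoupled value of its frequency is $h_i$. The decoupled value of $w_{ST}$ is $1$ for direct transitions with direction $p$, and $0$ otherwise. The \emph{mirror} of $(S,T)$ is $(T^c,S^c)$.

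\begin{lemma}\label{basic}
A generic network has the following properties.
\begin{enumerate}
\item[(a)] The $E_S$ are distinct, and the $\eps_a$ are linearly independent over $\Q$.
\item[(b)] The derivation $D=\sum_i\partial/\partial h_i$ of $\K$ satisfies $D\omega_{ST}=1$. Hence $\Omega\cap(-\Omega)=\emptyset$.
\item[(c)] A transition at $(h,-J)$ has the same frequency and weight as its mirror at $(h,J)$. If $G$ is bipartite, then $E_{S^c}=-E_S$, and mirror transitions have equal frequencies and weights.
\item[(d)] $\cG$ contains every permutation of $V$, acting on subsets in the natural way.
\end{enumerate}
\end{lemma}

The proof is in Appendix \ref{appbasic}. By (b), two generic networks have the same $y_X$ exactly when there is a bijection $\Omega\to\Omega'$ that preserves $W$ and sends each $\omega$ to $\omega$ or $-\omega$.

\section{IDENTIFIABILITY VIA THE TWO LOWEST EXCITATION SECTORS}\label{secmethod}
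\subsection{STA equations with two excitations}
Similarity equations for $A$ alone cannot reveal the graph, since $A$ can be made tridiagonal by an orthogonal matrix fixing $e_p$. Adding sector $2$ removes this freedom, because a qubit cannot hold two excitations.

\begin{criterion}\label{crit}
Let $\cN$ and $\cN'$ be generic networks of $N$ qubits. Suppose that orthogonal maps $O_1$ and $O_2$ between their sectors $1$ and between their sectors $2$ satisfy
\begin{equation}\label{sta}
\begin{aligned}
O_1A&=A'O_1,& O_1e_p&=e_{p'},\\
O_2A_2&=A_2'O_2,& O_2\sigma_p^+&=\sigma_{p'}^+O_1.
\end{aligned}
\end{equation}
Then $O_1$ is a signed permutation matrix, and the networks are strictly equivalent.
\end{criterion}

\begin{IEEEproof}
For $u,v\in\R^N$, let
$$u\vee v=\sum_{i<j}(u_iv_j+u_jv_i)|\{i,j\}\rangle,$$
so that $\sigma_p^+v=e_p\vee v$. Expanding gives
\begin{equation}\label{gram}
\begin{aligned}
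\langle u\vee v,u\vee\tilde v\rangle={}&\|u\|^2\langle v,\tilde v\rangle+\langle u,v\rangle\langle u,\tilde v\rangle\\
&-2\sum_iu_i^2v_i\tilde v_i.
\end{aligned}
\end{equation}
If $u$ and $v$ have disjoint supports, then
\begin{equation}\label{leib}
A_2(u\vee v)=Au\vee v+u\vee Av,
\end{equation}
as one checks for $u=e_i$ and $v=e_j$ with $i\neq j$.

Let $u_k=A^ke_p$, so $O_1u_k=u'_k$. Let $\mathcal V_k$ be the span of the $e_j$ with $j$ at distance at least $k$ from $p$. The vector $u_k$ vanishes beyond distance $k$. At distance exactly $k$, its entry $u_k(j)$ is the sum, over shortest paths from $p$ to $j$, of the products of the couplings. Different $j$ give disjoint sets of monomials. By genericity, these entries have nonzero and pairwise distinct squares. The same holds for $\cN'$.

We show by induction that $O_1\mathcal V_k=\mathcal V_k'$ and
\begin{equation}\label{ind}
O_2(u_k\vee v)=u_k'\vee O_1v\qquad(v\in\mathcal V_k).
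\end{equation}
For $k=0$ this is part of (\ref{sta}). Assume it for $k$. By (\ref{gram}), $O_1$ conjugates $\operatorname{diag}(u_k(j)^2)$ on $\mathcal V_k$ to $\operatorname{diag}(u'_k(j)^2)$ on $\mathcal V'_k$. Comparing kernels gives $O_1\mathcal V_{k+1}=\mathcal V'_{k+1}$. The nonzero eigenvalues are simple, so $O_1e_j$ is a signed basis vector for every $j$ at distance $k$. If $v\in\mathcal V_{k+1}$, then $Av\in\mathcal V_k$, and (\ref{leib}) gives
$$u_{k+1}\vee v=A_2(u_k\vee v)-u_k\vee Av.$$
Apply $O_2$, and use (\ref{ind}) and the same identity in $\cN'$. This proves (\ref{ind}) for $k+1$.

As $G$ is connected, every vertex is reached. So $O_1$ is a signed permutation, and $A'=O_1AO_1^T$ gives strict equivalence.
\end{IEEEproof}

\subsection{Locating the lowest sector in the output}
The output mixes all sectors and does not label its frequencies. To separate them we need the following description of $\cG$, which is proved in Appendix \ref{appstruct}.

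\begin{lemma}\label{struct}
Let $\cN$ be generic and not a chain.
\begin{enumerate}
\item[(a)] All transitions with a given $|S|$ lie in one orbit of $\cG$ and have nonzero weight, for every position of the probe. If $G$ is bipartite, transitions with $T=S^c$ are excluded from this statement.
\item[(b)] Two distinct transitions have equal frequencies only if $G$ is bipartite and they are mirrors of each other.
\item[(c)] There is a set $\cI\subset\{1,\dots,N\}$ with the following properties. It contains $1$ and no two consecutive integers, and it contains $N-1$ exactly when $G$ is bipartite. If $|S|\in\cI$, then $E_S-E_\emptyset=\sum_{a\in S}\eps_a$. For all $a\neq b$, some $t_{ab}\in\cG$ acts as $(a,b)$ on the sets with size in $\cI$ and fixes all other sets.
\end{enumerate}
\end{lemma}

Such a network has $N\geq3$, and $N\geq4$ if it is bipartite. Put $\kappa=2$ if it is bipartite and $\kappa=1$ otherwise. Lemmas \ref{basic}(c) and \ref{struct} give, for all $a$ and all $|Q|=2$,
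\begin{equation}\label{low}
\begin{aligned}
W(\eps_a)&=\kappa2^{1-N}\phi_a(p)^2>0,\\
W(\zeta_Q-\eps_a)&=\kappa2^{1-N}\langle\psi_Q,\sigma_p^+\phi_a\rangle^2>0.
\end{aligned}
\end{equation}

Call a nonempty set $\cT\subseteq\Omega$ \emph{rational} if $\sum_{\omega\in\cT}W(\omega)\in\Q$. Define
$$\Omega_0=\{\eps_a:a\in V\},\quad\Omega_0^*=\{E_V-E_{V\setminus\{a\}}:a\in V\}.$$
Replacing $J$ by $-J$ exchanges these sets and preserves $\Omega$ and $W$.

\begin{lemma}\label{rat}
Let $\cN$ be generic. If it is a chain, then $\Omega$ is the only rational set. Otherwise the rational sets of smallest size are exactly $\Omega_0$ and $\Omega_0^*$, which may coincide. They have $N$ elements and are proper subsets of $\Omega$.
\end{lemma}

\begin{IEEEproof}
Let $\cT$ be rational, and let $\cP$ be the set of all transitions with frequency in $\cT$. Then $q=\sum_{\cP}w_{ST}$ is a positive rational number. For $g\in\cG$ we obtain $\sum_{g\cP}w_{ST}=q$. Taking decoupled values shows that $g\cP$ contains exactly $q$ direct transitions with direction $p$. By Lemma \ref{basic}(d), it contains exactly $q$ with each direction. Different directions give different frequencies, so $|\cT|\geq N$.

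In a chain, all $2^{N-1}$ direct transitions with direction $p$ have frequency $\eps_p$ by Property \ref{jw}. Hence $q=2^{N-1}$ and $\cT=\Omega$.

Now let $\cN$ not be a chain. By (\ref{low}), the values of $W$ on $\Omega_0$ sum to $\kappa2^{1-N}<1$, and the same holds for $\Omega_0^*$. Conversely, suppose that $|\cT|=N$. Each $g\cP$ then has exactly $N$ frequencies, one for each direction. So all its transitions are direct, and those with the same direction have the same frequency.

For $1\leq m\leq N-2$ there is a non-direct transition with $|S|=m$ and $|S\cap T|=m-1$. It has $T\neq S^c$ if $N\geq4$. By Lemma \ref{struct}(a), $\cP$ therefore contains no transition with $|S|=m$. Hence $\cT\subseteq\Omega_0\cup\Omega_0^*$. If $G$ is bipartite, these two sets coincide and we are done.

If $G$ is not bipartite, suppose that $\cP$ contains both $(\emptyset,\{a\})$ and $(V\setminus\{b\},V)$. Applying $t_{ab}$ if $a\neq b$, we find that $(\emptyset,\{b\})$ and $(V\setminus\{b\},V)$ lie in one set $g\cP$. They have the same direction and hence the same frequency, contrary to Lemma \ref{struct}(b). Thus $\cT$ is $\Omega_0$ or $\Omega_0^*$.
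\end{IEEEproof}

In particular, if two generic networks have the same $y_X$, then both are chains or neither is.

\section{EXCHANGE MODEL ON GRAPHS OTHER THAN CHAINS}\label{secgraph}
\begin{theorem}\label{thgraph}
Two generic networks that are not chains and have the same $y_X$ are equivalent.
\end{theorem}

\begin{IEEEproof}
We match the two lowest sectors and then apply Criterion \ref{crit}.

\subsubsection{One-excitation energies}
Lemma \ref{rat} gives $N=N'$. After replacing $J$ by $-J$ if necessary, it also lets us index the eigenvalues of $A'$ so that $\eps'_a=s_a\eps_a$ with $s_a=\pm1$.

The derivation $D'$ of the second network takes the values $\pm1$ on $\Omega$, and $D'\eps_a=s_a$. By (\ref{low}), $D'\zeta_Q-s_a=\pm1$ for all $Q$ and $a$. Suppose that both signs occur among the $s_a$. Then $D'\zeta_Q=0$ for every $Q$. Computing $\Tr A_2$ and $\Tr A_2^2$ in the basis $|\{i,j\}\rangle$ gives
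\begin{align*}
\sum_Q\zeta_Q&=(N-1)\sum_a\eps_a,\\
\sum_Q\zeta_Q^2&=(N-2)\sum_a\eps_a^2+\Big(\sum_a\eps_a\Big)^2.
\end{align*}
Applying $D'$ to the first identity gives $D'\sum_a\eps_a=0$. Applying it to the second then gives $(N-2)\sum_as_a\eps_a=0$, contrary to Lemma \ref{basic}(a). So all $s_a$ are equal. After replacing $\theta'$ by $-\theta'$ if necessary, we have $\eps'_a=\eps_a$.

\subsubsection{Two-excitation energies}
Let $x$ be an eigenvalue of $A_2'$. Then $x\neq0$, since $D'x=2$. By (\ref{low}) for $\cN'$, we have $x-\eps_a\in\Omega\cup(-\Omega)$ for all $a$. In particular $x\in\K$.

Fix $a\neq b$ and put $\delta=\eps_a-\eps_b$. Lemma \ref{struct}(c) shows that $\omega-t_{ab}\omega\in\{0,\pm\delta\}$ for all $\omega\in\Omega\cup(-\Omega)$. Taking $\omega=x-\eps_a$ and $\omega=x-\eps_b$, we see that both numbers $x-t_{ab}x\pm\delta$ lie in $\{0,\pm\delta\}$. Hence $x$ is fixed by every $t_{ab}$.

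Write $x-\eps_a=E_{\tilde R}-E_R$, where $|R|$ and $|\tilde R|$ differ by one. The left side is moved by $t_{ab}$, so exactly one of these sizes lies in $\cI$.
\begin{itemize}
\item If $|R|\in\cI$, then $\sum_{c\in R}\eps_c-\eps_a$ is invariant under permutations of the $\eps_c$. So $1_R-e_a$ is a constant vector, and $R=\{a\}$.
\item If $|\tilde R|\in\cI$, then likewise $1_{\tilde R}+e_a$ is constant, and $\tilde R=V\setminus\{a\}$. Thus $G$ is bipartite, and $x-\eps_a=E_{R^c}-E_{\{a\}}$.
\end{itemize}
In both cases $x=E_Q-E_\emptyset$ with $|Q|\in\{0,2\}$. As $x\neq0$, it is an eigenvalue of $A_2$. Both matrices have $\binom N2$ simple eigenvalues, so we can index them with $\zeta_Q'=\zeta_Q$.

\subsubsection{Signs of the matrix elements}
Summing the first line of (\ref{low}) over $a$ gives $\kappa=\kappa'$. We may therefore choose $\phi_a(p)=\phi'_a(p')>0$. Fix $Q$, put
$$x_a=\langle\psi_Q,\sigma_p^+\phi_a\rangle\,\phi_a(p),$$
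and define $x_a'$ in the same way. By (\ref{low}), $x_a\neq0$ and $x_a'=r_ax_a$ with $r_a=\pm1$. Since $\sum_a\phi_a(p)\phi_a=e_p$ and $\sigma_p^+e_p=0$, and similarly in $\cN'$,
\begin{equation}\label{zero}
\sum_ax_a=0,\qquad\sum_ar_ax_a=0.
\end{equation}
The products
$$x_cx_d=\langle e_p,P_{\{d\}}\sigma_p^-P_Q\sigma_p^+P_{\{c\}}e_p\rangle$$
lie in $\K$. The element $t_{ab}$ fixes $Q$, so it acts on them by exchanging the indices $a$ and $b$.

Suppose that $r_a\neq r_b$. Square the second identity in (\ref{zero}) and apply $t_{ab}$. This shows that the identity also holds with $x_a$ and $x_b$ exchanged. Subtraction gives $x_a=x_b$. Applying the group generated by the $t_{cd}$ to $(x_a-x_b)^2=0$ shows that all the $x_c$ are equal. Their sum is zero, which contradicts $x_c\neq0$. Hence $r_a$ does not depend on $a$, and we can choose the sign of $\psi'_Q$ so that $r_a=1$.

\subsubsection{Identifiability test}
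The orthogonal maps $O_1\phi_a=\phi'_a$ and $O_2\psi_Q=\psi_Q'$ now satisfy (\ref{sta}), so Criterion \ref{crit} applies. The replacements made in the first step preserve equivalence.
\end{IEEEproof}

\begin{remark}
The mixed initial state is useful here. If the other qubits start unexcited, then $y_X+\ii y_Y=\sum_a\phi_a(p)^2e^{\ii\eps_at}$ on every graph. By Property \ref{jacobi}, an end-probed chain produces the same signal.
\end{remark}

\section{EXCHANGE MODEL ON CHAINS}\label{secchain}
Number the vertices of a generic chain in order. The probe may be any vertex. By Property \ref{jw}, each $\omega\in\Omega$ has a unique expansion $\omega=\sum_ak_a\eps_a$, where $k=k(\omega)\in\{0,\pm1\}^N$ and $\sum_ak_a=1$. Let $K$ be the set of these vectors. It contains $e_p$, because $w_{\emptyset\{p\}}$ has decoupled value $1$. By Lemma \ref{basic}(d), it is invariant under permutations of coordinates.

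\begin{lemma}\label{sum}
For $\lambda\in\R^N$ and $L=\sum_a\lambda_a\phi_a\phi_a^T$,
\begin{align}
\sum_\omega W(\omega)\langle k(\omega),\lambda\rangle&=L_{pp},\label{s1}\\
\sum_\omega W(\omega)\langle k(\omega),\lambda\rangle^2&=(L^2)_{pp}+2\sum_{i<p<j}L_{ij}^2.\label{s2}
\end{align}
\end{lemma}

The proof is in Appendix \ref{appsum}.

\begin{theorem}\label{thchain}
Let $\cN$ and $\cN'$ be generic chains with the same $y_X$. If the probe of $\cN$ is not at an end, or if $\Omega=\Omega'$, then the chains are equivalent.
\end{theorem}

\begin{IEEEproof}
\subsubsection{One-excitation energies}
The rational span of $\Omega$ has dimension $N$, so $N=N'$. Let $M=\sum_{k\in K}kk^T$. The number $k(\omega)^TM^{-1}k(\omega)$ is unchanged if we use another basis of this span or reverse the signs of some frequencies. Since $M$ is positive definite and commutes with permutations, this number equals $\mu\|k(\omega)\|^2+\nu$ for constants $\mu>0$ and $\nu$. It is smallest exactly at the frequencies $\eps_a$. Hence we may index so that $\eps_a'=s_a\eps_a$ with $s_a=\pm1$.

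If $\Omega=\Omega'$, then all $s_a=1$ by Lemma \ref{basic}(b). Suppose instead that $1<p<N$. We claim that some $k\in K$ has an entry $-1$. Otherwise $K=\{e_1,\dots,e_N\}$, and (\ref{s1}) gives $W(\eps_a)=\phi_a(p)^2$. Then (\ref{s2}) forces $L_{p-1,p+1}=0$ for every $\lambda$, which is false for $L=A^2$.

Now $\sum_as_ak_a=\pm1$ for all $k\in K$, because $\Omega\subseteq\Omega'\cup(-\Omega')$. If $s_a\neq s_b$, choose $k\in K$ with $k_a=1$ and $k_b=-1$. Exchanging these entries changes the sum by $\pm4$, which is impossible. So all $s_a$ are equal, and we may assume $\eps'_a=\eps_a$ after replacing $\theta'$ by $-\theta'$ if necessary. The condition $\sum_ak_a=1$ then gives $\Omega=\Omega'$ and $W=W'$.

\subsubsection{Identifiability test}
For every $\lambda$, the left sides of (\ref{s1}) and (\ref{s2}) are the same for both chains. Equation (\ref{s1}) determines the $\phi_a(p)^2$, and hence $(L^2)_{pp}$. So the chains share both $L_{pp}$ and $\sum_{i<p<j}L_{ij}^2$.

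Take $L=(zI-A)^{-1}$ for large real $z$. Deleting $p$ splits $A$ into blocks $A_-$ and $A_+$, attached to $p$ by coupling vectors $b_-$ and $b_+$. Put
$$v_\pm=(zI-A_\pm)^{-1}b_\pm,\qquad m_\pm(z)=b_\pm^Tv_\pm,$$
with $m_\pm=0$ for an empty block. The Schur complement formula gives
$$L_{pp}=(z-h_p-m_--m_+)^{-1}$$
and $L_{ij}=L_{pp}v_-(i)v_+(j)$ for $i<p<j$. Since $\partial_zm_\pm=-\|v_\pm\|^2$,
$$\sum_{i<p<j}L_{ij}^2=L_{pp}^2\,(\partial_zm_-)(\partial_zm_+).$$
Thus the data determine $h_p$ and both the sum and the product of $\partial_zm_-$ and $\partial_zm_+$. These two functions are the roots of a known quadratic over the field $\R(z)$. As $m_\pm(\infty)=0$, the unordered pair $\{m_-,m_+\}$ is determined.

A nonzero $m_\pm$ is the Stieltjes transform of the spectral measure of $A_\pm$ at the vertex next to $p$, multiplied by the squared coupling to $p$. By Property \ref{jacobi}, it determines the length, the fields and the coupling magnitudes of that side. On a chain, every pattern of coupling signs has the form $s_is_j$. Hence the chains are equivalent.
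\end{IEEEproof}

\section{PROOF OF THE MAIN THEOREM}\label{secmain}
The ``if'' statements of Theorem \ref{main} follow from the symmetries before Definition \ref{defeq}. We prove the converses first for generic $\cN'$.

\subsection{Measuring $X_p$}
By Lemma \ref{rat}, both networks are chains or neither is. Part (a) follows from Theorems \ref{thgraph} and \ref{thchain}.

For (c), take $p=1$. Then $\sigma_1^+=c_1^\dagger$, and the measure in (\ref{out}) is the spectral measure of $A$ at $e_1$. This holds for all parameter values. For the generic chain $\cN$, the numbers $|\eps_a|$ are distinct and nonzero. Reversing the signs of any subset of the atoms therefore gives $2^N$ different measures, each with $N$ atoms and the same $y_X$. By Property \ref{jacobi}, each comes from an end-probed chain. Equivalent networks have equal or reflected measures, so $2^{N-1}$ of these chains are pairwise inequivalent.

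\subsection{Measuring $Y_p$}
We have $y_Y=\sum_\omega W(\omega)\sin\omega t$, where $W>0$ and $\Omega\cap(-\Omega)=\emptyset$. Hence $y_Y=y_Y'$ implies $\Omega=\Omega'$ and $W=W'$. Lemma \ref{rat} and Theorems \ref{thgraph} and \ref{thchain} show that the networks are equivalent. The value $\beta=-1$ would give $\Omega'=-\Omega$, so the equivalence is strict.

\subsection{Networks with no more parameters}
Consider (a) or (b), and let $\cN$ have $n$ parameters. The Taylor coefficients of the output at $t=0$ are polynomials in $\theta$ over $\Q$. Let $r$ be the largest rank of their Jacobian on $\R^n$.

Suppose that $r<n$. Near a point of rank $r$ there are local coordinates in which the output depends only on the first $r$ coordinates. By Fubini's theorem, some slice on which the output is constant contains infinitely many generic points. They are all equivalent by the case already proved. This is impossible, since an equivalence class on $G$ is finite.

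Hence $r=n$, and $n$ of the Taylor coefficients are algebraically independent polynomials. Their values at the generic point $\theta$ are algebraically independent over $\Q$. If $\cN'$ has the same output, these values lie in $\Q(\theta')$. If $\theta'$ has at most $n$ entries, it must therefore have exactly $n$, and they are algebraically independent. So $\cN'$ is generic, which completes the proof of Theorem \ref{main}.

\section{CONCLUSION}\label{secend}
We have classified the single-probe identifiability of the generic exchange model with transverse field on all connected graphs. The $Y$ output always suffices, and the $X$ output fails only for end-probed chains. Outside that case, the size and the topology need not be known in advance.

The result concerns exact data, and we make no claim about measurement or computational cost. The proof needs generic fields, so it does not cover the model without field on general graphs. It also leaves open whether a non-generic network with more parameters can imitate a generic one through nonzero couplings.

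\appendices
\section{PROOF OF LEMMA \ref{basic}}\label{appbasic}
\begin{IEEEproof}
Part (a) follows from the decoupled values. Adding $c$ to all fields adds $c(|S|-N/2)$ to $E_S$, which gives (b).

The operator $\prod_iX_i$ conjugates $H(h,-J)$ to $-H(h,J)$, exchanges $\sigma_p^+$ with $\sigma_p^-$, and sends $|S\rangle$ to $|S^c\rangle$. Hence $E_{S^c}(h,J)=-E_S(h,-J)$, and the weights correspond as stated. If $G$ is bipartite, the product of the $Z_i$ over one side conjugates $H(h,J)$ to $H(h,-J)$ and preserves labels and weights. This proves (c).

For (d), start at the base point and vary only one coupling $J_{ij}$. The two levels whose labels agree outside $\{i,j\}$ and contain exactly one of $i,j$ equal a common constant plus or minus
$$\sqrt{(h_i-h_j)^2/4+J_{ij}^2}.$$
The other levels are constant. Only finitely many values of $J_{ij}$ lie outside $\cU$. A loop that avoids them and surrounds one branch point acts as $(i,j)$ on all labels. The transpositions along the edges of a connected graph generate all permutations of $V$.
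\end{IEEEproof}

\section{PROOF OF LEMMA \ref{struct}}\label{appstruct}
The monodromy group of a spanning subgraph is contained in $\cG(G)$, since the omitted couplings can be held at zero. To add a vertex, we use the following lemma.

\begin{lemma}\label{add}
Let $G_0=G-v$ be connected. Take a real point $\theta_0\in\cU(G_0)$, and label its eigenvectors by continuation along any path from the base point. Let $B=\sum_u\xi_u\sigma_u^+$ with real $\xi_u$, where $u$ runs over the neighbors of $v$, and put $b_{ST}=\langle\psi_T,B\psi_S\rangle$. For real $\omega$ and $b>0$, the group $\cG(G)$ contains the product of the transpositions $(S\cup\{v\},T)$ over all transitions of $G_0$ with $\omega_{ST}=\omega$ and $|b_{ST}|=b$ at $\theta_0$.
\end{lemma}

\begin{IEEEproof}
Set $h_v=\omega+rz$ and $J_{uv}=r\xi_u$, where $r>0$ is small. Up to a scalar, the Hamiltonian is
$$H(\theta_0)+\omega n_v+r(zn_v+B\sigma_v^-+B^\dagger\sigma_v^+).$$
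At $r=0$, the repeated eigenvalues within a sector form disjoint pairs, labeled by $S\cup\{v\}$ and $T$ with $\omega_{ST}=\omega$. By analytic perturbation theory \cite[Ch. II]{kato}, the eigenvalues of such a pair are those of a matrix
$$E_TI+r\begin{pmatrix}z&b_{ST}\\b_{ST}&0\end{pmatrix}+O(r^2),$$
uniformly for bounded $z$. The displayed $2\times2$ matrix has discriminant $z^2+4b_{ST}^2$.

Choose a loop, based at some $z_0>0$, that avoids all the points $\pm2\ii|b_{ST}|$, winds once around $2\ii b$, and winds around none of the others. For small $r$ it lies in $\cU(G)$ and exchanges exactly the pairs with $|b_{ST}|=b$.

To join this loop to the base point, first scale $\xi$ to zero at $z=z_0$. The gap in each pair stays at least $rz_0-O(r^2)$. Now $v$ is decoupled. Move $h_v$ far away, avoiding finitely many values, return along the labeling path of $G_0$, and move $h_v$ to its base value in the same manner. This preserves the stated labels.
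\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma \ref{struct}]
In (a) it suffices to prove the statement about orbits. Indeed, each orbit in question then contains a direct transition with direction $p$, whose weight has decoupled value $1$.

\subsubsection{Cycles}
Delete a vertex $v$ to obtain a generic chain on $1,\dots,N-1$. On sector $m$ of this chain, $\sigma_1^+=c_1^\dagger$ and $\sigma_{N-1}^+=(-1)^mc_{N-1}^\dagger$. Fix a mode $a$. The end entries of $\phi_a$ are nonzero by the three-term recurrence, so we may take
$$B=\sigma_1^+/\phi_a(1)+\sigma_{N-1}^+/\phi_a(N-1).$$
The transitions with frequency $\eps_a$ are the $(S,S\cup\{a\})$. They have $|b_{ST}|=1+(-1)^{|S|}$. By Lemma \ref{add}, $\cG$ contains an element that acts as $(a,v)$ on sets of odd size and fixes sets of even size. Together with Lemma \ref{basic}(d), this shows that permutations of $V$ act independently on odd and even sets. This proves (a). With Property \ref{jw}, it also proves (c), where $\cI$ is the set of odd sizes.

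For (b), let $\eta_i$ be the one-particle eigenvalue for even sectors with decoupled value $h_i$. The $\eta_i$ are rational combinations of the $\zeta_{\{i,j\}}=\eta_i+\eta_j$, so every $t_{ab}$ fixes them. Also $\sum_i\eta_i=\sum_a\eps_a$. Hence
$$\omega_{ST}=\sum_{a\in R}\eps_a-\sum_{i\in Q}\eta_i,$$
where $(Q,R)=(S,T)$ if $|T|$ is odd and $(Q,R)=(T^c,S^c)$ if $|T|$ is even.

Suppose that $(Q,R)$ and $(\tilde Q,\tilde R)$ give the same frequency. Applying the $t_{ab}$ shows that $1_R-1_{\tilde R}$ is constant. Both sets are nonempty, so $R=\tilde R$. Decoupled values then give $Q=\tilde Q$. Thus distinct transitions with equal frequencies are mirrors whose upper sets have sizes of opposite parity. These sizes sum to $N+1$, so $N$ is even.

\subsubsection{A sufficient condition for other graphs}
Let $G$ be neither a path nor a cycle, so that $N\geq4$. We use condition (A) if $G$ is not bipartite and condition (B) if it is.
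\begin{enumerate}
\item[(A)] $\cG$ contains $(R,\tilde R)$ for all distinct sets $R,\tilde R$ of equal size.
\item[(B)] $\cG$ contains $\tau(R,\tilde R)=(R,\tilde R)(R^c,\tilde R^c)$ for all sets of equal size with $\tilde R\neq R,R^c$.
\end{enumerate}
We show that the relevant condition implies the lemma. Part (c) holds with $\cI=\{1\}$ under (A), and with $\cI=\{1,N-1\}$ under (B). In the latter case we use
$$E_{V\setminus\{a\}}-E_\emptyset=-\eps_a-2E_\emptyset=\sum_{c\neq a}\eps_c.$$

Part (a) is immediate under (A). Under (B), the $\tau$ for size $m$ act transitively on sets of size $m$ and move only sets of sizes $m$ and $N-m$. This proves (a) for $|S|=m$ unless $N=2m+1$. In that case they generate all permutations of the sets of size $m$, and so act transitively on pairs $(S,T^c)$ with $S\neq T^c$.

For (b), write an equality $\omega_{ST}=\omega_{\tilde S\tilde T}$ as
$$\sum_Rc_RE_R=E_T-E_S-E_{\tilde T}+E_{\tilde S}=0,$$
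where the $c_R$ are obtained by collecting terms. Put $d_R=c_R$ under (A) and $d_R=c_R-c_{R^c}$ under (B). In both cases $\sum_Rd_RE_R=0$ and $\sum_Rd_R=0$. Applying $(R,\tilde R)$ or $\tau(R,\tilde R)$ and subtracting gives $(d_R-d_{\tilde R})(E_R-E_{\tilde R})=0$. So $d_R$ depends only on $|R|$. For complementary sets of equal size under (B), pass through a third set.

We claim that $d_R=0$ for $0<|R|<N$. There are at least $N$ sets of each such size. Under (A), $d$ is nonzero on at most two of them. Under (B), $d$ vanishes on size $N/2$ because $d_{R^c}=-d_R$. On any other size it is nonzero on at most four sets, which suffices if $N\geq5$. For $N=4$ the remaining sizes are odd, and only two of $S,T,\tilde S,\tilde T$ have odd size, so the bound is two. This proves the claim.

Now $d_V=-d_\emptyset$ and $E_V\neq E_\emptyset$, so $d=0$. The equation $d_T=0$ forces $\tilde T=T$ or, under (B), $\tilde S=T^c$. Since the levels are distinct, the transitions are equal in the first case and mirrors in the second.

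\subsubsection{Non-bipartite graphs}
Let $G_0$ be a non-bipartite graph for which the lemma holds, with generic parameters. Attach a leaf $v$ at a vertex $u$, and take $B=\sigma_u^+$. All transitions of $G_0$ have distinct frequencies and nonzero $b_{ST}$. Lemma \ref{add} gives every transposition $(R,\tilde R)$ of sets of equal size with $v\in R\setminus\tilde R$. Conjugation by permutations of the vertices gives (A).

If $G$ is not bipartite and not a cycle, take a shortest odd cycle in it. This cycle has no chord, so it omits a vertex of $G$. By attaching leaves one at a time, at least once, we extend it to a spanning subgraph. Induction gives (A) for this subgraph, and hence for $G$.

\subsubsection{Bipartite graphs}
We first prove (B) for the star with three leaves. Let $G_0$ be the three-vertex chain with center $u$, zero fields and unit couplings. Its modes $a,b,c$ have energies $\sqrt2,0,-\sqrt2$, so this point lies in $\cU(G_0)$. Omitting set braces, the transitions with frequency $\sqrt2$ are
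$$(\emptyset,a),\quad(bc,abc),\quad(b,ab),\quad(c,ac).$$
Take $B=\sigma_u^+$. The first two are mirrors and have $b_{ST}^2=\phi_a(u)^2=1/2$. The vector $\phi_b$ is proportional to the difference of the two end basis vectors, and one checks that $H\sigma_u^+\phi_b=0$. So $b_{ST}=0$ for the third transition and for its mirror, the fourth.

Attach a leaf $v$ at $u$. Lemma \ref{add} gives $\tau(\{v\},\{a\})$, and conjugation gives every $\tau(\{i\},\{j\})$. Multiplying this element by the vertex transposition $(i,j)$ gives $\tau(\{i,k\},\{j,k\})$ for $k\neq i,j$. These are all the elements required by (B) when $N=4$.

Next let $G_0$ be a tree that contains this star and satisfies (B), with generic parameters. Attach a leaf $v$ at any vertex $u$, and take $B=\sigma_u^+$. A transition of $G_0$ that is not its own mirror has nonzero $b_{ST}$. It shares its frequency only with its mirror, which has the same $|b_{ST}|$. Lemma \ref{add} therefore gives $\tau(S\cup\{v\},T)$. These are all the $\tau(R,\tilde R)$ with $v\in R\setminus\tilde R$, and conjugation by permutations of the vertices gives (B).

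A connected graph that is neither a path nor a cycle has a vertex of degree at least three. It therefore has a spanning tree obtained from the star by attaching leaves. This proves (B) for all the remaining graphs.
\end{IEEEproof}

\section{PROOF OF LEMMA \ref{sum}}\label{appsum}
\begin{IEEEproof}
Let $\hat L=\sum_{i,j}L_{ij}c_i^\dagger c_j$. It has eigenvalue $\sum_{a\in S}\lambda_a$ on $\psi_S$. Use the operator inner product $\langle F,\tilde F\rangle=2^{1-N}\Tr(F^\dagger\tilde F)$. The left sides of (\ref{s1}) and (\ref{s2}) are then $\langle\sigma_p^+,[\hat L,\sigma_p^+]\rangle$ and $\|[\hat L,\sigma_p^+]\|^2$.

For $i<j$,
$$c_i^\dagger c_j+c_j^\dagger c_i=(\sigma_i^+\sigma_j^-+\sigma_i^-\sigma_j^+)\prod_{i<l<j}(1-2n_l).$$
Three kinds of terms contribute to $[\hat L,\sigma_p^+]$.
\begin{itemize}
\item The term $L_{pp}n_p$ contributes $L_{pp}\sigma_p^+$, with squared norm $L_{pp}^2$.
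\item A pair $\{p,j\}$ contributes $L_{pj}\sigma_j^+$ times a signed product of $Z$ operators on other qubits, with squared norm $L_{pj}^2$.
\item A pair $i<p<j$ contributes $2L_{ij}\sigma_p^+(\sigma_i^+\sigma_j^-+\sigma_i^-\sigma_j^+)$ times such a product, with squared norm $2L_{ij}^2$.
\end{itemize}
These contributions flip different sets of qubits, so they are mutually orthogonal. Both identities follow.
\end{IEEEproof}

\begin{thebibliography}{99}
\bibitem{bmn}
D. Burgarth, K. Maruyama, and F. Nori, ``Coupling strength estimation for spin chains despite restricted access,'' {\em Phys. Rev. A}, vol. 79, 2009, Art. no. 020305.

\bibitem{franco}
C. Di Franco, M. Paternostro, and M. S. Kim, ``Hamiltonian tomography in an access-limited setting without state initialization,'' {\em Phys. Rev. Lett.}, vol. 102, 2009, Art. no. 187203.

\bibitem{zhang}
J. Zhang and M. Sarovar, ``Quantum Hamiltonian identification from measurement time traces,'' {\em Phys. Rev. Lett.}, vol. 113, 2014, Art. no. 080401.

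\bibitem{sone}
A. Sone and P. Cappellaro, ``Hamiltonian identifiability assisted by a single-probe measurement,'' {\em Phys. Rev. A}, vol. 95, 2017, Art. no. 022335.

\bibitem{wang}
Y. Wang, D. Dong, A. Sone, I. R. Petersen, H. Yonezawa, and P. Cappellaro, ``Quantum Hamiltonian identifiability via a similarity transformation approach and beyond,'' arXiv:1809.02965, 2018.

\bibitem{gateway}
D. Burgarth and K. Maruyama, ``Indirect Hamiltonian identification through a small gateway,'' {\em New J. Phys.}, vol. 11, 2009, Art. no. 103019.

\bibitem{katoyam}
Y. Kato and N. Yamamoto, ``Structure identification and state initialization of spin networks with limited access,'' {\em New J. Phys.}, vol. 16, 2014, Art. no. 023024.

\bibitem{yuasa}
D. Burgarth and K. Yuasa, ``Quantum system identification,'' {\em Phys. Rev. Lett.}, vol. 108, 2012, Art. no. 080502.

\bibitem{cch}
S. Chen, J. Cotler, and H.-Y. Huang, ``Quantum probe tomography,'' arXiv:2510.08499, 2025.

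\bibitem{liu}
S. Liu, Z. Xu, A. V. Gorshkov, X. Wu, Y.-X. Wang, and Z.-Y. Wei, ``Learning many-body Hamiltonians using a local probe,'' arXiv:2610.02157, 2026.

\bibitem{qkl}
S. Matsuura, Y. Kawamura, J. Salfi, and S. Iso, ``Quantum Krylov learning,'' arXiv:2610.00537, 2026.

\bibitem{qni}
S. Matsuura, Y. Kawamura, J. Salfi, F. Nori, E. Baril, and S. Iso, ``Quantum nature import,'' arXiv:2612.13846, 2026.

\bibitem{traps}
M. Wie\'sniak and M. Markiewicz, ``Finding traps in non-linear spin arrays,'' arXiv:0911.3579, 2009.

\bibitem{li}
D. Li, ``Periodic graph operators with reducible dispersion polynomials for all potentials,'' arXiv:2609.37364, 2026.

\bibitem{lsm}
E. Lieb, T. Schultz, and D. Mattis, ``Two soluble models of an antiferromagnetic chain,'' {\em Ann. Phys.}, vol. 16, pp. 407--466, 1961.

\bibitem{gs}
F. Gesztesy and B. Simon, ``$m$-functions and inverse spectral analysis for finite and semi-infinite Jacobi matrices,'' {\em J. Anal. Math.}, vol. 73, pp. 267--297, 1997.

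\bibitem{kato}
T. Kato, {\em Perturbation Theory for Linear Operators}, 2nd ed. Berlin, Germany: Springer, 1976.
\end{thebibliography}
\end{document}
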